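# The critical width of contrastive treatment representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning has been proposed as a way to remove the non-causal latents from a high-dimensional treatment. Its guarantee assumes that positive pairs have equal outcomes, whereas the practical algorithm only asks that outcomes differ by at most a threshold. We ask when the thresholded algorithm still removes these latents. The answer depends on the width of the representation and on the ratio $R$ of the largest to the smallest conditional effect. For a scalar outcome, every continuous encoder that drives the triplet loss to zero removes them if its width is at most $\lceil R\rceil$, and this fails at width $\lfloor R\rfloor+3$. Such an encoder can keep all $n$ of them exactly when its width is at least $\lfloor(1+R)(n+1)\rfloor+2$, or $2n+3$ if $R=1$. For vector outcomes this last width is governed by sphere packing. In dimensions 8 and 24 we determine it asymptotically, including the constant.

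## 1 Introduction

A treatment such as a text or a molecule mixes latents that affect the outcome with latents that do not. Corcoll et al. [1] propose to separate them by comparing units with the same covariates. If the outcome is an invertible function of the causal latents, units with equal outcomes share those latents. An encoder that gives such units equal codes therefore drops everything else.

Continuous outcomes are never equal, so Algorithm 1 of [1] calls a pair positive when its outcomes are within $\epsilon$, and negative otherwise. The triplet loss used there does not ask for equal codes either. It asks only that positives lie closer than negatives. What, then, forces the encoder to forget anything?

Take an advert whose effect on spending is due to the size of the offer and not to its wording. A customer who reacts strongly separates two adverts with slightly different offers. A customer who reacts weakly separates them only when the offers are far apart. A single outcome threshold thus becomes a range of thresholds on the offer. We show that the encoder may keep the wording, but must store it in orthogonal subspaces for any two offers whose difference lies in that range. It is forced to forget when it runs out of dimensions.

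We prove three results, for $d$ causal and $n$ non-causal latents.

1. The causal latents are identified by encoders much wider than $d$. The first width at which non-causal information can survive has order $R^d$. For $d=1$ it lies between $\lceil R\rceil+1$ and $\lfloor R\rfloor+3$ (Theorem 1).
2. For $d=1$, we find the exact width at which the whole treatment can survive, for every $R$ and $n$ (Theorem 2).
3. For general $d$, we bound that width using the sphere packing density and the Cohn–Elkies bound. It is asymptotic to $(384/\pi^4)\,nR^8$ for $d=8$, and to $(12!/\pi^{12})\,nR^{24}$ for $d=24$ (Theorem 3).

## 2 Background and definitions

We use the structural causal model behind Theorem 3 of [1]:
$$T=m(T_C,T_{nC}),\qquad Y=f(T_C,X),\qquad T_C,Y\in\mathbb R^d,\quad T_{nC}\in\mathbb R^n,\quad d,n\ge1 .$$
The covariate $X$ has full support in a compact connected metric space $\mathcal X$. Given $X$, the latents have a positive joint density. The mixing $m$ is a homeomorphism onto the treatment space $\mathcal T$. The function $f$ is continuous, and each $f(\cdot,x)$ is a homeomorphism of $\mathbb R^d$.

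An *encoder of width $k$* is a continuous map $\psi:\mathcal T\to\mathbb R^k$. It *leaks* if $\psi(m(c,s))$ depends on $s$ for some $c$. It *block-identifies* $T_C$ if $\psi(m(c,s))$ is an injective function of $c$ alone [2].

We match covariates exactly and fix $\epsilon>0$. Draw $X$, then three conditionally independent units with codes $Z_i=\psi(T_i)$. The triplet is *valid* if $|Y_0-Y_1|\le\epsilon<|Y_0-Y_2|$. The triplet loss [3] with margin $\mu>0$ is
$$\mathcal L(\psi)=\mathbb E\Big[\big(\|Z_0-Z_1\|^2-\|Z_0-Z_2\|^2+\mu\big)_+\ \Big|\ \text{valid}\Big].$$

**Definition 1.** An encoder is *perfect* if $\mathcal L(a\psi)\to0$ as $a\to\infty$. We write $K_0$ for the least width of a perfect encoder that leaks, and $K$ for the least width of a perfect encoder that is injective.

Both kinds of encoder exist at all larger widths, by padding with zeros. An injective encoder removes nothing: conditioning on $\psi(T)$ is the same as conditioning on $T$.

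By dominated convergence, $\psi$ is perfect exactly when $\|Z_0-Z_1\|<\|Z_0-Z_2\|$ for almost every valid triplet. Continuity and full support then give two properties.

- **(P1)** At every $x$, if $|y_0-y_1|\le\epsilon\le|y_0-y_2|$ then $\|z_0-z_1\|\le\|z_0-z_2\|$.
- **(P2)** Equality does not hold throughout any nonempty open set of valid $(x,t_0,t_1,t_2)$.

Let $B$ be the open ball of diameter one centred at the origin of $\mathbb R^d$. Let $\Delta_d$ be the sphere packing density, which is the supremum of the densities of periodic packings. Put
$$\Lambda_d=\inf_g\ \operatorname{vol}(B)\,g(0)/\hat g(0),$$
where $g$ ranges over real even Schwartz functions with $\hat g\ge0$, $\hat g(0)=\int g>0$, and $g(v)\le0$ for $|v|\ge1$. Besides the Borsuk–Ulam theorem and invariance of domain, we use the following published results.

- **Beckman–Quarles [4].** For $d\ge2$, a map $\mathbb R^d\to\mathbb R^d$ that preserves distance one is an isometry.
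- **Sphere packing [5, 6, 7].** We have $\Delta_d\le\Lambda_d$. Moreover $\Delta_8=\Lambda_8=\pi^4/384$ and $\Delta_{24}=\Lambda_{24}=\pi^{12}/12!$.
- **Turán's problem for the ball [8, 9].** A continuous positive definite function $\varphi$ that vanishes for $|v|\ge1$ satisfies $\int\varphi\le\operatorname{vol}(B)\,\varphi(0)$.

## 3 The problem

We want to determine $K_0$ and $K$. The decisive pairs are those exactly at the threshold. Call $c,c'$ *adjacent at $x$* if $|f(c,x)-f(c',x)|=\epsilon$, and *adjacent* if this holds for some $x$. Write
$$S_c=\psi(m(c,\mathbb R^n)),\qquad W_c=\operatorname{span}(S_c-S_c).$$
The subspace $W_c$ is where the encoder stores non-causal information when $T_C=c$.

**Lemma 1.** *Let $\psi$ be perfect, of width $k$.*

*(a) There is $\rho_x(c)>0$ such that $\|z-z'\|=\rho_x(c)=\rho_x(c')$ whenever $c'$ is adjacent to $c$ at $x$, $z\in S_c$ and $z'\in S_{c'}$.*

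*(b) If $c'$ and $c''$ are adjacent to $c$, then $S_{c'}-S_{c''}\perp W_c$. In particular $W_{c'}\perp W_c$.*

*(c) If $S_c$ is not a point, then $\dim W_c\ge2$. If $\psi$ is injective, then $\dim W_c\ge n+1$.*

*(d) If $\psi$ leaks, then $k\ge d+2$.*

*Proof.* (a) Apply (P1) in both orders with anchor $z$. This shows that all such $z'$ are at one distance from $z$. Taking $z'$ as the anchor shows that the distance is independent of $z\in S_c$ and is shared by $c$ and $c'$. If it were zero, (P1) would make $\psi$ constant on the treatments with outcome within $\epsilon$ of $f(c,x)$. Repeating this at adjacent points would make $\psi$ constant everywhere, against (P2).

(b) For $z_1,z_2\in S_c$ and $z'\in S_{c'}$, part (a) gives $2\langle z_1-z_2,z'\rangle=\|z_1\|^2-\|z_2\|^2$. Subtract the same identity for $z''\in S_{c''}$.

(c) By (a), $S_c$ lies on a sphere of dimension $\dim W_c-1$ in its affine hull. The first claim holds because $S_c$ is connected. The second is invariance of domain.

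(d) Suppose $\dim W_c\ge2$ and $k\le d+1$. Fix $x$ and $s$. By (b), the sphere of outcomes of radius $\epsilon$ around $f(c,x)$ is encoded in an affine space of dimension at most $d-1$. By Borsuk–Ulam, two antipodal outcomes get the same code. They are $2\epsilon$ apart, so (P1) and (a) put their codes at positive distance, a contradiction. ∎

To ask whether extra width does harm, we should assume that the algorithm can succeed at the correct width $d$. This assumption already determines the pairing rule.

**Proposition 1.** *A perfect encoder of width $d$ exists if and only if there are a homeomorphism $\phi$ of $\mathbb R^d$ and a continuous $\theta:\mathcal X\to(0,\infty)$ such that*
$$\operatorname{sign}\big(|f(c,x)-f(c',x)|-\epsilon\big)=\operatorname{sign}\big(|\phi(c)-\phi(c')|-\theta(x)\big)\quad\text{for all }c,c',x.\tag{1}$$

*Proof.* If (1) holds, then $\phi(T_C)$ is perfect. Conversely, by Lemma 1(d) a perfect encoder of width $d$ has the form $\phi(T_C)$. Fix $x$ and put $\Phi=\phi\circ f(\cdot,x)^{-1}$.

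For $d\ge2$, any two outcomes are joined by steps of length $\epsilon$, so $\rho_x$ is a constant $\theta(x)$. By Beckman–Quarles, $\Phi$ is a similarity of ratio $\theta(x)/\epsilon$. This gives (1).

For $d=1$, put $\sigma(y)=\Phi(y+\epsilon)-\Phi(y)$. By Lemma 1(a), $\sigma$ never vanishes and $|\sigma|$ has period $\epsilon$. Hence $\Phi(y+j\epsilon)=\Phi(y)+j\sigma(y)$ for all integers $j$. If $|y-y'|\le\epsilon$, then (P1) bounds $|\Phi(y+j\epsilon)-\Phi(y'+j\epsilon)|$ by $|\sigma(y)|$ for every $j$. So $\sigma$ is constant, and after a reflection we may write $\sigma=\theta(x)>0$.

For $y<y'<y+\epsilon$, (P1) with anchor $y+\epsilon$ gives $\Phi(y')\ge\Phi(y)$. Thus $\phi$ is monotone and onto. It is not constant on an interval, since placing both the positive and the negative there would violate (P2). So $\phi$ is a homeomorphism and (1) holds.

In both cases, (1) shows that the sets $\{\theta>t\}$ and $\{\theta<t\}$ are open. Hence $\theta$ is continuous. ∎

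**We assume (1) from now on.** Rescale $\phi$ so that $\theta(\mathcal X)=[1,R]$. The main example is
$$Y=\beta(X)\,\phi(T_C)+b(X),\qquad R=\max|\beta|\,/\min|\beta|,\tag{2}$$
with $\beta$ scalar and nowhere zero. Here $R$ is the ratio of the largest to the smallest conditional effect of a given change of treatment, and it does not depend on $\epsilon$. Additive models have $R=1$.

We use the coordinate $u=\phi(c)$, and write $\Psi(u,s)$, $S_u$ and $W_u$ for the encoder and its associated sets. Now $u$ and $u'$ are adjacent exactly when $1\le|u-u'|\le R$.

**Lemma 2.** *Let $R>1$ and let $\Psi$ be perfect. There is a continuous, strictly increasing $F$ on $[1,R]$ such that*
$$\|\Psi(u,s)-\Psi(u',s')\|^2=F(|u-u'|)\quad\text{for adjacent }u,u'.$$
*Moreover $S_u\cap S_{u'}=\emptyset$ for $u\ne u'$. So $\Psi$ block-identifies $T_C$ unless it leaks.*

*Proof.* Write $\rho_t(u)$ for the distance in Lemma 1(a) when $\theta(x)=t$. It is jointly continuous, and nondecreasing in $t$ by (P1). For $d\ge2$ it is independent of $u$, as above.

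For $d=1$ it has period $t$ in $u$. Take $t<t'\le R$ with $t'/t$ irrational. Then $\rho_t(u+jt')\le\rho_{t'}(u+jt')=\rho_{t'}(u)$, and the points $u+jt'$ are dense modulo $t$. So $\max\rho_t\le\rho_{t'}(u)$. Letting $t'\downarrow t$ shows that $\rho_t$ is constant. The case $t=R$ follows by continuity.

Put $F(t)=\rho_t^2$. If $F$ were constant on an open interval, the triplets with threshold and both distances in that interval would violate (P2).

Finally, let $u\ne u'$ and choose $u_0$ with $|u_0-u|=1<|u_0-u'|$. The squared distance from $S_{u_0}$ to any point of $S_u$ is $F(1)$. By (P1), the squared distance to any point of $S_{u'}$ is at least $F(\min\{R,|u_0-u'|\})>F(1)$. ∎

## 4 Hiding non-causal latents in a perfect encoder

Lemma 1 says that orthogonal storage is necessary. We now show that it is enough. The idea is to append to $u$ a short vector of constant length, which raises all squared distances between adjacent points by the same amount.

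**Lemma 3.** *Let $w(u,s)\in\mathbb R^p$ be a continuous unit vector that is $L$-Lipschitz in $u$. Suppose $w(u,s)\perp w(u',s')$ whenever $u,u'$ are adjacent. Then $\Psi(u,s)=(u,\eta\,w(u,s))$ is perfect if $4\eta^2L\le1$.*

*Proof.* Fix a threshold $\theta\in[1,R]$ and put $t=|u-u'|$. Moving $u'$ radially to distance $\theta$ from $u$ shows that $|\langle w(u,s),w(u',s')\rangle|\le L|t-\theta|$. Also
$$\|\Psi(u,s)-\Psi(u',s')\|^2-(\theta^2+2\eta^2)=(t^2-\theta^2)-2\eta^2\langle w(u,s),w(u',s')\rangle .$$
The last term has size at most $|t-\theta|/2\le|t^2-\theta^2|/2$. So the left side has the sign of $t-\theta$, and every valid triplet is strictly ordered. ∎

Call an open subset of $\mathbb R^d$ *free* if it contains no adjacent pair.

**Lemma 4.** *Let $U_1,\dots,U_p$ be free sets that are periodic under a common full-rank lattice. If they cover $\mathbb R^d$, then $K_0\le d+p$. If every point lies in at least $n+1$ of them, then $K\le d+p$.*

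*Proof.* Choose smooth periodic functions $\chi_j\ge0$ that are positive exactly on $U_j$. At adjacent points, the vectors $(\chi_j(u))_j$ have disjoint supports.

For the first claim, connectedness of $\mathbb R^d$ forces two of the sets to meet, say $U_1$ and $U_2$. Let $w$ be the normalisation of $\big((2+\sin s_1)\chi_1(u),\chi_2(u),\dots,\chi_p(u)\big)$. It depends on $s$ when $u\in U_1\cap U_2$.

For the second claim, choose $a_1,\dots,a_p\in\mathbb R^{n+1}$ so that any $n+1$ of them are independent. The linear map $A(u)v=(\chi_j(u)\langle a_j,v\rangle)_j$ is injective for every $u$. Let $w$ be the normalisation of $A(u)(1,s)$. It is injective in $s$.

In both cases $w$ is a smooth function of a point of a torus and a parameter in a compact set, namely $\sin s_1$ or $(1,s)/|(1,s)|$. So it is uniformly Lipschitz in $u$, and Lemma 3 applies. ∎

## 5 Widths at which the causal latents are identified

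A leak might occur only near one value of $u$, where it appears to cost just two dimensions. We show that it also forces a new dimension at each of many other values.

Let $N_d(R)$ be the largest number of points in $\mathbb R^d$ whose mutual distances all lie in $(1,R)$. Then $N_1(R)=\lceil R\rceil$. Also $N_d(R)\ge\Delta_dR^d$. To see this, take a packing by balls of diameter slightly above one, and average the number of centres in an open ball of diameter $R$.

**Theorem 1.** *For all $d,n\ge1$ and $R\ge1$,*
$$d+\max\{2,N_d(R)\}\ \le\ K_0\ \le\ d+\big(\lfloor\sqrt d\,(R+1)\rfloor+1\big)^d .$$
*If $R>1$, every perfect encoder of width less than $d+N_d(R)$ block-identifies $T_C$.*

*Proof.* For the upper bound, the set $(0,1/\sqrt d)^d+(R+1)\mathbb Z^d$ is free. With $q=\lfloor\sqrt d(R+1)\rfloor+1$, its $q^d$ translates by $\frac{R+1}{q}\mathbb Z^d$ cover $\mathbb R^d$. Apply Lemma 4.

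By Lemmas 1(d) and 2, it remains to show that a leaking perfect encoder has $k\ge d+N$ when $R>1$, where $N=N_d(R)\ge2$. Let $\Omega=\{1<|v|<R\}$ if $d\ge2$, and $\Omega=(1,R)$ if $d=1$. This set is connected.

*Step 1: $G(v)=F(|v|)$ extends from $\Omega$ to a real analytic function on $\mathbb R^d$.* Fix $v\in\Omega$. For small $|a|,|b|<\eta$, the kernel
$$G(v+a+b)=\|\Psi(v+a,0)-\Psi(-b,0)\|^2$$
has rank at most $k+2$. Shrink $\eta$ until its rank $\nu$ no longer drops. Choose $a_i,b_j$ of norm below $\eta/2$ so that the $\nu\times\nu$ matrix $D(h)=[G(v+a_i+b_j+h)]$ is invertible at $h=0$. Since the rank is $\nu$,
$$G(v+a+b)=\sum_{i,j}G(v+a+b_j)\,(D(0)^{-1})_{ji}\,G(v+a_i+b).\tag{3}$$

Taking $a=a_i+h$ and $b=b_j+h'$ gives $D(h+h')=D(h)D(0)^{-1}D(h')$. So $D(h)D(0)^{-1}$ is a continuous local homomorphism. Near zero it therefore equals $\exp(\sum_lh_lA_l)$ for some matrices $A_l$.

Put $\alpha_j=G(v+b_j)$ and $\gamma_i=G(v+a_i)$. Using (3) at $(a,b)=(0,h)$ and then at $(a_i+h,0)$ gives
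$$G(v+h)=\alpha^\top D(0)^{-1}\exp\Big(\sum_lh_lA_l\Big)\gamma .$$
Thus near each point of $\Omega$, $G$ agrees with a function analytic on all of $\mathbb R^d$. By connectedness, it is the same function at every point.

*Step 2: counting dimensions.* Choose $u_1,\dots,u_N$ with $u_j-u_i\in\Omega$ for $i<j$. Translate them so that $S_{u_N}$ is not a point. Choose small balls $B_i\ni u_i$ with $B_j-B_i\subset\Omega$ for $i<j$. Let $H_j$ be the affine hull of $\Psi(B_1\cup\dots\cup B_j,0)$. Since $\Psi(\cdot,0)$ is continuous and injective, $\dim H_1\ge d$.

Fix $j<N$ and an affine basis $z_l=\Psi(v_l,0)$ of $H_j$, with $v_l\in B_1\cup\dots\cup B_j$. For any point $z$, the numbers $\|z-z_l\|^2$ determine its projection onto $H_j$ by linear equations. So $\operatorname{dist}(z,H_j)^2$ is a fixed polynomial in these numbers. Substituting $G(u-v_l)$ gives an analytic function $Q$ on $\mathbb R^d$ with
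$$Q(u)=\operatorname{dist}(\Psi(u,s),H_j)^2\qquad\text{for }u\in B_{j+1}\cup\dots\cup B_N\text{ and all }s.$$

Two distinct points of $S_{u_N}$ have the same projection onto $H_j$ and the same distance from it. Hence $Q(u_N)>0$. So $Q$ cannot vanish throughout $B_{j+1}$, and $\dim H_{j+1}>\dim H_j$.

It follows that $\dim H_{N-1}\ge d+N-2$. By Lemma 1, $W_{u_N}$ has dimension at least two and is orthogonal to $H_{N-1}$. Therefore $k\ge d+N$. ∎

## 6 The exact width for a scalar outcome

Storing all non-causal latents takes $n+1$ directions at each $u$. A coordinate can be used on an interval of length one, and must then stay unused for a length $R$. This suggests a width of about $(1+R)(n+1)$. Subspaces can rotate as well as switch coordinates, but we show that this saves nothing when $R>1$.

**Theorem 2.** *Let $d=1$. Then*
$$K=\begin{cases}2n+3,&R=1,\\ \lfloor(1+R)(n+1)\rfloor+2,&R>1.\end{cases}$$

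*Proof.* Put $r=n+1$.

*Upper bounds.* For $R=1$, let $e(s)=(1,s)/|(1,s)|$ and
$$w(u,s)=\big(\cos(\pi u/2)\,e(s),\ \sin(\pi u/2)\,e(s)\big).$$
Inner products contain the factor $\cos(\pi(u-u')/2)$, so Lemma 3 gives an injective perfect encoder of width $2r+1$.

For $R>1$, let $p=\lfloor(1+R)r\rfloor+1$ and $h=(1+R)/p<1/r$. The $p$ sets $(0,1)+jh+(1+R)\mathbb Z$ are free. An open interval of length one contains at least $r$ multiples of $h$, so every point lies in at least $r$ of these sets. Lemma 4 gives $K\le p+1$.

For the lower bounds, let $\Psi$ be perfect and injective. Then $\dim W_u\ge r$ for all $u$.

*Lower bound for $R=1$.* Suppose $k\le2r$. For every integer $i$, the spaces $W_i$ and $W_{i+1}$ are then orthogonal complements of dimension $r$. By Lemma 1(b), $S_{i-1}$ and $S_{i+1}$ have the same affine hull. So the even-indexed sets lie in one affine space and the odd-indexed sets in another. These two spaces meet orthogonally at a point $o$.

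All consecutive sets are at the same distance $\rho>0$. By Pythagoras, every $S_{2i}$ lies within $\rho$ of $o$. But (P1) puts these infinitely many sets at mutual distance at least $\rho$, which is impossible.

*Lower bound for $R>1$.* For an interval $I$, write $V(I)=\sum_{u\in I}W_u$. Let $M$ be the largest value of $\dim V(I)$ over closed intervals of length $R-1$. We first claim that
$$M>Rr.\tag{4}$$

Suppose not. If $M=r$, then $W_u$ is constant in $u$, against $W_0\perp W_1$. So $j=M-r$ is at least one, and $\lambda=j/r$ is at most $R-1$.

Fix $a\in\mathbb R$. Put $u_i=a+i/r$ and
$$v(i,l)=\dim(W_{u_i}+\dots+W_{u_l}),\qquad \delta_i=v(i,i+j)-v(i+1,i+j).$$
Adding a subspace to a larger space gains no more dimensions than adding it to a smaller one. So $v(i,l)-v(i+1,l)$ is nonincreasing in $l$.

The space $W_{u_i}$ is orthogonal to $W_{u_{i+r}},\dots,W_{u_{i+r+j}}$. Telescoping in the first argument of $v$ gives
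$$\delta_i+\dots+\delta_{i+r-1}\ \ge\ v(i,i+r+j)-v(i+r,i+r+j)\ \ge\ r.\tag{5}$$
Telescoping over the shorter window gives
$$\delta_i+\dots+\delta_{i+j-1}\ \le\ v(i,i+j)-\dim W_{u_{i+j}}\ \le\ M-r=j.\tag{6}$$

Split $\delta_0+\dots+\delta_{jr-1}$ into $j$ blocks of length $r$. By (5) the sum is at least $jr$. Split it instead into $r$ blocks of length $j$. By (6) it is at most $jr$. So (6) is tight at $i=0$, and $v(0,j)=M$. Hence $\dim V([a,a+\lambda])=M$ for every $a$.

Since $\Psi$ is continuous, $V([a,a+\lambda])$ is spanned by finitely many vectors from spaces $W_u$ with $a<u<a+\lambda$. It is therefore contained in $V([b,b+\lambda])$ for $b$ near $a$, and equal to it by dimension. So this space does not depend on $a$. It then contains $W_{-1}$, while taking $a=0$ shows that it is orthogonal to $W_{-1}$. This contradiction proves (4).

Now choose $I=[a+1,a+R]$ with $\dim V(I)=M$. Every point of $I$ is adjacent to both $a$ and $a+R+1$. By Lemma 1(b), $S_a\cup S_{a+R+1}$ lies in a translate of $V(I)^\perp$.

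Take $z_1\in S_{a+1}$ and $z_2\in S_{a+R}$. The affine function $z\mapsto\|z-z_2\|^2-\|z-z_1\|^2$ equals $F(R)-F(1)>0$ on $S_a$, and the negative of this on $S_{a+R+1}$. So $S_{a+R+1}$ lies outside the affine hull of $S_a$, and $\dim V(I)^\perp\ge r+1$. With (4), this gives $k\ge\lfloor Rr\rfloor+r+2$. ∎

The table evaluates Theorems 1 and 2 for a scalar outcome and eight non-causal latents.

| Effect ratio $R$ | 1 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| No leak at widths up to | 2 | 2 | 2 | 5 | 10 |
| A leak is possible at width | 4 | 4 | 5 | 8 | 13 |
| Least width that can keep the whole treatment | 19 | 24 | 29 | 56 | 101 |

## 7 Vector outcomes and sphere packing

In dimension $d$, a coordinate can be used on a ball of diameter one, and reused on balls whose centres are at least $R+1$ apart. Reusing it as often as possible is a sphere packing problem. For large $R$, general subspaces cannot beat the linear programming bound for that problem.

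**Theorem 3.** *For all $d,n\ge1$ and $R>1$,*
$$\frac{(R-1)^d}{\Lambda_d}\ \le\ \frac{K}{n+1}\ \le\ (1+o(1))\,\frac{(R+1)^d}{\Delta_d},$$
*where $o(1)\to0$ as $n\to\infty$ for fixed $d$, uniformly in $R$. In particular, as $\min\{n,R\}\to\infty$,*
$$K\sim\frac{384}{\pi^4}\,nR^8\quad(d=8),\qquad K\sim\frac{12!}{\pi^{12}}\,nR^{24}\quad(d=24).$$

*Proof. Upper bound.* Fix a periodic packing by balls of diameter one, with set of centres $\mathcal P$, period lattice $\Gamma$ and density $\Delta$. The set $U=(R+1)\mathcal P+B$ is free. For a positive integer $l$, put $h=(R+1)/l$. Take the $l^d$ translates of $U$ by $h\Gamma$ modulo $(R+1)\Gamma$.

Any translate of $B$ contains $(1+O(h))\operatorname{vol}(B)/(h^d\det\Gamma)$ points of $h\Gamma$. Sum this over the cosets of $\Gamma$ in $\mathcal P$. Every point then lies in $(1+O(h))\Delta h^{-d}$ of the translates of $U$, with an implied constant that depends only on the packing.

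This count is at least $n+1$ once $h\le h_n$, for some $h_n=(1-o(1))(\Delta/n)^{1/d}$ independent of $R$. Take $l=\lceil(R+1)/h_n\rceil$, apply Lemma 4, and let $\Delta\uparrow\Delta_d$.

*Lower bound.* Let $\Psi$ be perfect and injective, and put $r=n+1$. Enumerate the vectors $\Psi(u,s)-\Psi(u,0)$ with $s\in\mathbb Q^n$. Let $P(u)$ be the orthogonal projector onto the span of the first $r$ independent ones. This is a Borel function of $u$, and its range lies in $W_u$.

For a cube $Q$, define
$$C(v)=\frac1{\operatorname{vol}Q}\int_{Q\cap(Q-v)}\operatorname{tr}\big(P(u)P(u+v)\big)\,du,\qquad q(v)=\frac{\operatorname{vol}(Q\cap(Q-v))}{\operatorname{vol}Q}.$$
The function $C$ is a sum of autocorrelations of the entries of $\mathbf 1_QP$. So it is continuous, compactly supported and positive definite. It is nonnegative, $C(0)=r$, and $C(v)=0$ for $1\le|v|\le R$ by Lemma 1(b). The same construction applied to $P-\frac rkI$ shows that $C-\frac{r^2}{k}q$ is positive definite.

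We first bound the mass of $C$ near the origin. Let $\omega(v)=\operatorname{vol}(RB\cap(RB+v))/\operatorname{vol}(RB)$. This function is positive definite and vanishes for $|v|\ge R$. For $|v|\le1$ the intersection contains a ball of diameter $R-1$, so $\omega(v)\ge(1-1/R)^d$.

The product $C\omega$ is positive definite and vanishes for $|v|\ge1$. The Turán bound of Section 2 gives
$$\int_{|v|<1}C(v)\,dv\ \le\ (1-1/R)^{-d}\operatorname{vol}(B)\,r.\tag{7}$$

Now let $g$ be admissible in the definition of $\Lambda_d$. Then
$$\frac{r^2}{k}\int g(v/R)\,q(v)\,dv\ \le\ \int g(v/R)\,C(v)\,dv\ \le\ g(0)\int_{|v|<1}C(v)\,dv .$$
The first inequality follows from Plancherel and $\hat g\ge0$. The second uses $g\le g(0)$, the vanishing of $C$ on the annulus, and $g(v/R)\le0$ beyond it.

Let $Q$ grow, so that $q\to1$ boundedly. With (7) we obtain
$$\frac{r^2}{k}\,R^d\,\hat g(0)\le(1-1/R)^{-d}\operatorname{vol}(B)\,g(0)\,r .$$
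Optimising over $g$ gives $k\ge r(R-1)^d/\Lambda_d$. The two asymptotic formulas follow from $\Lambda_d=\Delta_d$ for $d=8,24$. ∎

## 8 Related work

Corcoll et al. [1] state identification for exactly matched outcomes, building on von Kügelgen et al. [2], and support thresholded pairs with an informal continuity argument. The results of [2] impose exact invariance on positive pairs and take the content dimension as known. Shrestha and Fu [10] allow unknown dimensions in a different, multi-domain model. Felekis et al. [11] avoid matched pairs and do not aim to identify $T_C$. Theorem 1 gives exact identification from thresholded pairs alone, over a range of widths of optimal order in $R$. For $d=1$, model (2) is the rank-one case of the product-effect model of Kaddour et al. [12].

The uniqueness theorems for ordinal embedding in [13, 14] use comparisons at arbitrarily small scales and embed in the original dimension. Recent dimension bounds for triplet embeddings [15, 16] concern widths too small to fit the comparisons. Here the comparisons can be fitted, and we ask what else fits alongside them. We know of no earlier bounds on $K_0$ or $K$.

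Several of our tools have precedents.

- The orthogonality in Lemma 1 is the geometry of Lenz's unit-distance configuration [17].
- Assigning orthogonal subspaces to adjacent vertices extends Lovász's orthogonal representations [18]. It underlies the projective rank of Mančinska and Roberson [19].
- Dimension counts like (5) and (6) are known for cycles and circulant graphs [20, 21].
- Colourings are a classical source of non-isometric maps that preserve one distance [22].
- Step 1 of Theorem 1 is a local form of Levi-Civita's theorem on addition formulas [23].
- Fourier bounds for sets avoiding prescribed distances are due to de Oliveira Filho and Vallentin [24]. Theorem 3 uses a matrix-valued version of that method.

## 9 Conclusion

With thresholded pairs, the triplet loss forces the removal of non-causal latents only when the representation is narrow relative to the heterogeneity of the effect. For a scalar outcome, each retained latent costs $1+R$ dimensions. In model (2), lowering $\epsilon$ changes none of these widths.

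Our results concern the population loss with noiseless outcomes and exactly matched covariates, under condition (1). They describe which perfect encoders exist, and do not say which one gradient descent finds. We have determined $K_0$ only to within two for $d=1$, and to within a factor depending on $d$ otherwise. The bounds of Theorem 3 match asymptotically only in dimensions where the Cohn–Elkies bound is sharp.
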